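\documentclass[twocolumn,prl,amsfonts,amsmath,amssymb]{revtex4}

\newcommand{\para}[1]{{\em #1}\/.---}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\PSL}{\mathrm{PSL}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\pf}{\noindent{\em Proof.}\ }
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{Independence Ratio and Chromatic Number of Morgenstern's Ramanujan Graphs with Subfield Moduli}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine, up to absolute constants, the independence ratio and the chromatic number of an infinite family of arithmetic Ramanujan graphs of logarithmic girth.
These are the $(q+1)$-regular Cayley graphs of $\PSL_2(\F_{q^d})$ given by Morgenstern's generators, when $q$ is a square and the modulus is an irreducible polynomial over $\F_{\sqrt q}$ of odd degree $d\geq3$.
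We color them with $3\sqrt q+6$ colors in polynomial time.
Their chromatic number is therefore $\Theta(\sqrt q)$ and their independence ratio is $\Theta(1/\sqrt q)$, while random regular graphs have $\Theta(q/\log q)$ and $\Theta(\log q/q)$.
On these graphs, the maximum independent set problem can be solved within a factor of six, with an eigenvalue as the certificate.
\end{abstract}

\maketitle

\para{Introduction}
Sparse random graphs are the standard source of hard instances of the maximum independent set problem (MIS).
A random regular graph of large degree $q+1$ has independence ratio about $2\ln q/q$ and chromatic number about $q/(2\ln q)$~\cite{FL}.
The best known efficient certificates bound this ratio only by a quantity of order $q^{-1/2}$, and there is evidence, for this and related random models, that they cannot do better~\cite{KY,KPX}.

Shiraishi and Takahashi~\cite{ST} looked for deterministic graphs that behave like random hard instances.
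Their candidate is an arithmetic expander, which joins $x$ to $x\pm1$ and $-1/x$ modulo a prime.
They showed that refutation by cycles and chains fails on it.
Because it expands and has few short odd cycles, they expected it to be typical in other respects too.

The strongest test of this kind of reasoning is offered by the nonbipartite Ramanujan graphs of Lubotzky, Phillips and Sarnak~\cite{LPS} and of Morgenstern~\cite{Mor}.
They have an optimal spectral gap and logarithmic girth, and they are Cayley graphs of simple groups.
Their independence ratio is at most $2/\sqrt q$ by the eigenvalue bound.
It is at least $(1-o(1))\ln q/q$, as in every triangle-free graph~\cite{She}.
Likewise, their chromatic number lies between $\sqrt q/2$ and $(1+o(1))q/\ln q$~\cite{Mol}.
As far as we know, the correct power of $q$ has not been determined for any family of these graphs.

Three lines of earlier work come closest.
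Graphs with nearly optimal spectral gap and large independent sets can be produced by planting, for instance by lifting a suitable small graph~\cite{BBKMW,KY}.
Some algebraic graphs of unbounded degree and diameter two attain the eigenvalue bound in order of magnitude, among them Paley graphs of square order~\cite{Blo} and polarity graphs~\cite{MW}.
For arithmetic Ramanujan graphs themselves, Kamber and Kaufman~\cite{KK} used subfields to find vertex sets with poor expansion.
Those sets contain a vanishing fraction of the vertices, so they do not affect the independence ratio.

In this Letter, we show that the eigenvalue bound gives the correct order for Morgenstern's construction when $q$ is a square and the modulus is irreducible over $\F_{\sqrt q}$, of odd degree at least three.
These graphs are far from typical for MIS, and MIS on them is easy to approximate.
The proof attaches to each vertex a maximal isotropic subspace of a Hermitian space over $\F_q$, in such a way that the subspaces of neighbors share a hyperplane.
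A Hermitian plane has only $\sqrt q+1$ isotropic lines, and these lines serve as colors.

\para{Maximum independent set problem}
For a graph with $N$ vertices, let $N^*$ be the largest size of a set of pairwise nonadjacent vertices.
The {\it independence ratio} is $N^*/N$.
The chromatic number $\chi$ satisfies $\chi\geq N/N^*$.

As in Ref.~\cite{ST}, we separate searching from refuting.
An algorithm {\it solves MIS within a factor $C$} if it finds an independent set $I$ and also certifies that $N^*\leq C|I|$.

Our search will produce induced {\it pseudoforests}, that is, graphs with at most one cycle in each connected component.
A pseudoforest is easily 3-colored: give one vertex of each cycle the third color, and 2-color the forest that remains.

\para{Spectral refutation}
If a $(q+1)$-regular graph has least adjacency eigenvalue at least $-\mu$, Hoffman's bound~\cite{BH} states that
\begin{equation}
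\frac{N^*}{N}\leq\frac{\mu}{q+1+\mu}. \label{hoff}
\end{equation}
The hypothesis can be checked in polynomial time.
On random regular graphs, this refutation exceeds the true value by a factor of order $\sqrt q/\log q$.

\para{Construction of the graph sequence}
Let $r$ be any prime power, even or odd, and put
\[
q=r^2,\qquad K=\F_{q^2}.
\]
Let $R$ be the ring of polynomials in $\tau$ over $K$ with the multiplication rule $\tau a=a^q\tau$ for $a\in K$.
It has no zero divisors.
With $t=\tau^2$, its center is $\F_q[t]$, and $R\otimes_{\F_q[t]}\F_q(t)$ is a division algebra of dimension four over $\F_q(t)$.
The ring $R$ has the matrix form
\begin{equation}
A+B\tau\mapsto\begin{pmatrix}A&B\\ t\bar B&\bar A\end{pmatrix},\qquad A,B\in K[t], \label{matrix}
\end{equation}
where the bar raises each coefficient to the power $q$.
This defines a trace and a determinant on $R$, with values in $\F_q[t]$.

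Morgenstern's $q+1$ generators are
\begin{equation}
s_u=1+u\tau,\qquad u\in K,\quad u^{q+1}=-1 .
\end{equation}
They satisfy $s_us_{-u}=\det s_u=1+t$.

Choose as the {\it modulus} an irreducible polynomial $g\in\F_r[t]$ of odd degree $d\geq3$.
Such polynomials exist for every $r$ and $d$.
For example, if $r\equiv1\pmod 3$, one may take $g=t^{3^j}-a$ with $j\geq1$ and $a$ a noncube in $\F_r$.
Since $d$ is odd, $g$ remains irreducible over $\F_q$.
Hence $R/gR$ is the algebra of $2\times2$ matrices over the field $\F_q[t]/(g)=\F_{q^d}$.
The residue of $1+t$ lies in $\F_{r^d}$, so it is a square in $\F_{q^d}$.
The $s_u$ therefore define elements of $\PSL_2(\F_{q^d})$.

The graph $X=X(q,g)$ has vertex set $\PSL_2(\F_{q^d})$, with $h$ joined to $s_uh$ for every $u$.
Our one deep input is the following known fact, which rests on strong approximation and on Drinfeld's proof of the Ramanujan conjecture for function fields~\cite{Mor,LSV}:
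{\em $X$ is connected, and all its eigenvalues other than $\pm(q+1)$ have absolute value at most $2\sqrt q$.}
Morgenstern writes out his matrices for moduli of even degree.
Irreducible moduli of any degree are covered by the $2\times2$ case of Ref.~\cite{LSV}, whose notation we translate in the Supplemental Material.

A {\it word} is a product of generators, computed in $R$.
It is {\it reduced} if $s_u$ is never adjacent to $s_{-u}$ in it.
The Supplemental Material also proves three standard facts.
\begin{itemize}
\item[(F1)] The ring $R/(1+t)R$ is the algebra of $2\times2$ matrices over $\F_q$, and every $s_u$ has rank one in it.
\item[(F2)] A nonempty reduced word is not central in $R$.
\item[(F3)] $X$ is a simple $(q+1)$-regular graph of girth at least $2d>\frac23\log_qN$.
\end{itemize}

\begin{theorem}
Let $q=r^2$, and let $g\in\F_r[t]$ be irreducible of odd degree $d\geq3$.
The vertices of $X(q,g)$ can be split, in time polynomial in $N$, into $r+2$ parts that each induce a pseudoforest.
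Moreover,
\begin{align}
\frac{N^*}{N}&\leq\frac{2r}{(r+1)^2}, \label{main1}\\
\chi&\leq3r+6. \label{main2}
\end{align}
If $d>q$, then $\chi\leq2r+5$.
\end{theorem}

Since $\chi\geq N/N^*$, every one of these graphs satisfies
\begin{gather}
\frac1{3\sqrt q+6}\leq\frac{N^*}{N}<\frac2{\sqrt q},\\
\frac{\sqrt q}2<\chi\leq3\sqrt q+6 .
\end{gather}
The largest color class in Eq.~\eqref{main2} has at least $N/(3r+6)$ vertices.
Comparison with Eq.~\eqref{main1} shows that MIS on $X$ is solved in polynomial time within the factor $6r(r+2)/(r+1)^2<6$.

\para{Part 1: Upper bound by refutation}
The group $\PSL_2(\F_{q^d})$ is simple and nonabelian, so it has no subgroup of index two.
Thus the connected Cayley graph $X$ is not bipartite, and $-(q+1)$ is not an eigenvalue.
We may therefore take $\mu=2r$ in Eq.~\eqref{hoff}, which gives Eq.~\eqref{main1}.

\para{Part 2: Lower bound by coloring}
We first build a Hermitian space on which the generators act, using a square root of $\tau$.

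Let $\mathcal A$ be the ring of polynomials in $\phi$ over $K$ with $\phi a=a^r\phi$.
It has no zero divisors, and it contains $R$ by $\tau=\phi^2$, so that $t=\phi^4$.
From now on, degree means degree in $\phi$ unless stated otherwise.
For $\eta\in R$ we have
\begin{equation}
\phi\,\eta=\eta^{(r)}\phi, \label{twist}
\end{equation}
where $\eta^{(r)}$ is obtained by raising each coefficient to the power $r$.
In particular, $\F_r[t]$ is central in $\mathcal A$.
Both $1+t$ and $g$ are therefore central, and this is why we need $g$ to have coefficients in $\F_r$.

Let $P=R\phi$ be the set of polynomials with only odd powers of $\phi$, and put $V=P/gP$.
We regard $V$ as an $\F_q$-vector space by left multiplication, and all dimensions are over $\F_q$.
The elements $\phi,\phi^3,\dots,\phi^{4d-1}$ form a $K$-basis of $V$, so $\dim V=4d$.

For $F\in\F_q[t]$, let $\lambda(F)$ be the constant coefficient of the remainder of $F$ modulo $g$.
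The product of two elements of $P$ lies in $R$, so we can define
\begin{equation}
\langle\xi,\eta\rangle=\lambda\bigl(\tr(\xi\eta)\bigr)\in\F_q,\qquad\xi,\eta\in V .
\end{equation}
Finally, let
\begin{equation}
\Lambda=K\phi+K\phi^3+\dots+K\phi^{2d-1}.
\end{equation}
This subspace of $P$ has dimension $2d$, and we identify it with its image in $V$.

\begin{lemma}\label{l:form}
The form $\langle\cdot,\cdot\rangle$ is nondegenerate and Hermitian with respect to $c\mapsto c^r$.
It is preserved by conjugation with any unit of $R/gR$.
Furthermore, $\Lambda^\perp=\Lambda$.
\end{lemma}

\pf
The form is $\F_q$-linear in $\xi$.
To check Hermitian symmetry, take $\xi=a\phi^i$ and $\eta=b\phi^j$ with $i,j$ odd.
If $i+j\equiv2\pmod4$, then $\xi\eta$ and $\eta\xi$ both have trace zero.
If $i+j=4m$, their traces are $\mathrm{Tr}(ab^{r^i})t^m$ and $\mathrm{Tr}(ba^{r^j})t^m$, where $\mathrm{Tr}$ is the trace from $K$ to $\F_q$.
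The second coefficient is the $r^j$-th power of the first, which in $\F_q$ is the same as its $r$-th power.
As $g\in\F_r[t]$, we have $\lambda(t^m)\in\F_r$.
Hence $\langle\eta,\xi\rangle=\langle\xi,\eta\rangle^r$.

Let $\xi=\xi_0\phi$ be nonzero in $V$.
Since $\phi$ is invertible modulo $g$, the product $\phi\eta$ runs over all of $R/gR$ as $\eta$ runs over $V$.
The trace form of a matrix algebra is nondegenerate, so $\tr(\xi_0\phi\eta)$ takes every value in $\F_{q^d}$.
As $\lambda\neq0$, our form is nondegenerate.

Conjugation with a unit $h$ of $R/gR$ is $\F_q$-linear on $V$.
It replaces $\xi\eta$ by $h^{-1}\xi\eta h$, which has the same trace.

If $\xi,\eta\in\Lambda$, then $\xi\eta$ involves only powers of $\phi$ between $2$ and $4d-2$.
Its trace is thus a combination of $t,\dots,t^{d-1}$, and $\lambda$ vanishes on it.
So $\Lambda\subset\Lambda^\perp$, and both spaces have dimension $2d$.
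\done

Call a subspace $L\subset V$ {\it Lagrangian} if $L^\perp=L$.
For a vertex $h$ of $X$, choose a word $\gamma$ that represents it and set
\begin{equation}
\Lambda(h)=\gamma^{-1}\Lambda\gamma\subset V .
\end{equation}
By Lemma~\ref{l:form}, this subspace is Lagrangian.

It does not depend on the chosen word.
Two words for $h$ differ modulo $g$ by a scalar $z\in\F_q[t]/(g)$.
Taking determinants shows that $z^2$ is an integer power of $1+t$.
The map $z\mapsto z^{(r)}$ is an automorphism of this field and fixes $1+t$, so $z^{(r)}=\pm z$.
By Eq.~\eqref{twist},
\begin{equation}
z\xi z^{-1}=\pm\xi\qquad\text{for all }\xi\in V, \label{sign}
\end{equation}
and conjugation with $z$ fixes every subspace.

\begin{lemma}\label{l:adj}
If $h$ and $h'$ are adjacent, then $\Lambda(h)\cap\Lambda(h')$ has codimension at most one in each of the two spaces.
\end{lemma}

\pf
Let $h'=s_uh$.
After conjugating with a word for $h$, it is enough to treat $\Lambda\cap s_u^{-1}\Lambda s_u$.
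For $\xi=\xi_0\phi\in\Lambda$, Eq.~\eqref{twist} gives
\[
s_u\,\xi\,s_{-u}=(s_u\,\xi_0\,s_{-u^r})\,\phi .
\]
By (F1), both $s_u$ and $s_{-u^r}$ have rank one modulo $1+t$.
The linear map $\xi_0\mapsto s_u\xi_0s_{-u^r}\bmod(1+t)$ therefore has a one-dimensional image.

So for all $\xi$ in a subspace of $\Lambda$ of codimension at most one, we can write $s_u\xi s_{-u}=(1+t)\xi'$ with $\xi'\in P$.
The two generators together add four to the degree, and so does $1+t$.
Hence $\deg\xi'=\deg\xi$ and $\xi'\in\Lambda$.
Since $s_us_{-u}=1+t$, we have $\xi=s_u^{-1}\xi's_u$ in $V$.
\done

The next step is a basic property of dual polar graphs~\cite{BCN}.

\begin{lemma}\label{l:nest}
Let $L$ be Lagrangian and let $h,h'$ be adjacent.
Then one of the spaces $\Lambda(h)\cap L$ and $\Lambda(h')\cap L$ contains the other, with codimension at most one.
\end{lemma}

\pf
Put $H=\Lambda(h)\cap\Lambda(h')$.
Suppose that there are $f\in\Lambda(h)\cap L$ and $f'\in\Lambda(h')\cap L$, neither of which lies in $H$.
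By Lemma~\ref{l:adj}, $\Lambda(h')=H+\F_qf'$.
The vector $f$ is orthogonal to $H$ because both lie in $\Lambda(h)$, and to $f'$ because both lie in $L$.
Thus $f\in\Lambda(h')^\perp=\Lambda(h')$, so $f\in H$, a contradiction.

Hence one of the two intersections equals $H\cap L$.
This space has codimension at most one in the other intersection.
\done

It remains to control the edges along which a given vector survives.

\begin{lemma}\label{l:forest}
For every nonzero $f\in V$, the set $B_f=\{h:f\in\Lambda(h)\}$ induces a pseudoforest in $X$.
\end{lemma}

\pf
If a word $\gamma$ represents a vertex of $B_f$, let $\xi_\gamma$ be the unique polynomial in $\Lambda$ congruent to $\gamma f\gamma^{-1}$ modulo $g$.
It is nonzero.
If $s_u\gamma$ also represents a vertex of $B_f$, then
\[
\xi_{s_u\gamma}\,s_u\equiv s_u\,\xi_\gamma\pmod g .
\]
Both sides have degree at most $2d+1$, which is less than $\deg g=4d$.
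The congruence is therefore an equality in $\mathcal A$.

Fix such a word $\gamma$ and put $\xi=\xi_\gamma$.
Take a closed walk inside $B_f$ starting at the vertex of $\gamma$, and let $w$ be the word of its steps.
Applying the equality at each step gives $\xi_{w\gamma}w=w\xi$.
As the walk is closed, Eq.~\eqref{sign} gives $\xi_{w\gamma}=\pm\xi$.
It follows that $w$ commutes with $\xi^2\in R$.

The degree of $\xi$ is odd, so the degree of $\xi^2$ is $2$ modulo $4$.
Thus $\xi^2$ is not in the center $\F_q[t]$ of $R$.
In a division algebra of dimension four over its center, the elements commuting with a noncentral element form a commutative field.
Hence the words of any two such closed walks commute.

Suppose that the component of our vertex in $B_f$ has more than one cycle.
Its fundamental group is then free of rank at least two.
So there are two closed walks whose commutator is still nonempty after all backtracking is removed.
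Reversing a walk replaces its word by the inverse times a power of $1+t$, and removing a backtrack divides the word by $1+t$.
Since the two words commute, we obtain a nonempty reduced word that is central.
This contradicts (F2).
\done

\noindent{\em Proof of the theorem.}\
Equation~\eqref{main1} was shown in Part 1.
Fix a hyperplane $M$ of $\Lambda$.
Then $\dim M^\perp=2d+1$, and $M^\perp/M$ is a nondegenerate Hermitian plane.
In an orthonormal basis, its isotropic vectors are the solutions of $y_1^{r+1}+y_2^{r+1}=0$, so they form exactly $r+1$ lines.
The preimages $L_0,L_1,\dots,L_r$ of these lines are Lagrangian.

For every vertex $h$,
\[
\dim\bigl(\Lambda(h)\cap M^\perp\bigr)\geq2d+(2d+1)-4d=1 .
\]
Every vector of $\Lambda(h)$ is isotropic, and every isotropic vector of $M^\perp$ lies in some $L_j$.
So there is a least index $j=j(h)$ for which
\[
S(h)=\Lambda(h)\cap L_j
\]
is nonzero.
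If $j(h)\geq1$, then $\Lambda(h)$ meets $M\subset L_0$ only in zero.
Since $M$ is a hyperplane of $L_j$, in this case $\dim S(h)=1$.

Split the vertices according to the value of $j(h)$, and split those with $j(h)=0$ further by the parity of $\dim S(h)$.
This gives $r+2$ parts, some of which may be empty.

If two adjacent vertices $h,h'$ lie in the same part, then $\dim S(h)$ and $\dim S(h')$ have the same parity.
Lemma~\ref{l:nest} now forces $S(h)=S(h')$.
Thus $S(h)$ is a fixed nonzero subspace on each connected component of a part.
That component lies in $B_f$ for any nonzero $f$ in this subspace.
By Lemma~\ref{l:forest}, it has at most one cycle.

Each part therefore induces a pseudoforest, and three colors per part give Eq.~\eqref{main2}.
Breadth-first search supplies a word for every vertex.
The part of the vertex is then found by linear algebra in dimension $4d$, so the whole procedure takes time polynomial in $N$.

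Finally, let $d>q$.
The cycles inside the parts are pairwise disjoint, and by (F3) each has at least $2d\geq2(q+1)$ vertices.
Haxell's theorem~\cite{Hax} states that, given disjoint vertex sets of size at least $2\Delta$ in a graph of maximum degree $\Delta$, one can pick a vertex from each so that the chosen vertices are independent.
Apply it to these cycles, and give the chosen vertices a single color.
What remains of each part is a forest and needs two colors.
In total we use $2(r+2)+1=2r+5$ colors.
\done

\para{Discussion}
The graphs $X(q,g)$ have an optimal spectral gap and logarithmic girth, and they come from an arithmetic quotient that is a simple group.
Yet their independence ratio exceeds that of random regular graphs by a factor of order $\sqrt q/\log q$.
This is the whole gap between the truth and the eigenvalue bound on random graphs.
These properties are thus not enough to make an explicit graph typical for MIS, or hard to approximate within a constant factor.

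The cause is a structure that the spectrum and the girth do not reveal.
The module $P$ is a form of the twisted tensor product studied by Asai~\cite{Asai}, the product of the two-dimensional representation with its conjugate over $\F_r$.
It carries a Hermitian form, and it can be reduced modulo $g$ as a Hermitian space because $g$ equals its own conjugate.

The proof needs both restrictions, that $q$ is a square and that $g$ is defined over $\F_{\sqrt q}$.
It does not cover irreducible moduli of even degree, the graphs of Ref.~\cite{LPS}, or the cubic graph of Ref.~\cite{ST}.
It also leaves open the complexity of computing $N^*$ exactly.
For fixed square $q$, one may now ask whether a modulus with no subfield structure gives the value $\Theta(\log q/q)$ of random graphs.
If so, the order of the independence ratio would depend on the field of definition of the modulus, among graphs that all look locally like the same tree.

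\begin{widetext}

\begin{center}
{\bf\large Supplemental Material}
\end{center}

\noindent{\bf Words in the generators}
\medskip

{\em Proof of (F1).}
Fix $c\in K$ with $c^{q+1}=-1$.
Let $K$ act on itself by multiplication, and let $\tau$ act by $y\mapsto cy^q$.
Then $t=\tau^2$ acts as $-1$.
Every $\F_q$-linear map of $K$ has a unique form $y\mapsto ay+bcy^q$, so this identifies $R/(1+t)R$ with $\mathrm{End}_{\F_q}(K)$.

Since $(uc)^{q+1}=1$, the set $\ell_u=\{y\in K:ucy^q=y\}$ is an $\F_q$-line, and different $u$ give different lines.
The generator $s_u$ acts by $y\mapsto y+ucy^q$.
Its kernel is $\ell_{-u}$ and its image is $\ell_u$, so it has rank one.

\medskip
{\em Proof of (F2).}
In a reduced word, the image of each letter differs from the kernel of the letter applied after it.
The word is therefore nonzero modulo $1+t$.
On the other hand, a central word $w$ of length $m\geq1$ lies in $\F_q[t]$ and satisfies $w^2=\det w=(1+t)^m$.
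It is thus divisible by $1+t$, and cannot be reduced.

\medskip
{\em Proof of (F3).}
Suppose that a reduced word $w$ of length $m$, with $1\leq m<2d$, represents the identity vertex.
Then $w\equiv z\pmod g$ for some $z\in\F_q[t]$ of degree less than $d$ in $t$.
The difference $w-z$ has degree less than $2d$ in $\tau$ and is divisible by $g$, so it vanishes.
This contradicts (F2).
Hence $X$ has no loops, multiple edges or cycles of length less than $2d$.
Finally, $N<q^{3d}$.

\bigskip\noindent
{\bf Notation of the cited construction}
\medskip

In the $2\times2$ case, Ref.~\cite{LSV} uses the algebra over $\F_q(y)$ generated by $K$ and an element $z$ with $za=a^qz$ and $z^2=1+y$.
Its generators are the conjugates of $1-z^{-1}$ by elements of $K^\times$.
Put $z^{-1}=-c\tau$ with $c^{q+1}=-1$, so that $t=-1/(1+y)$.
These conjugates become the elements $1+ca^{1-q}\tau$ with $a\in K^\times$, which are exactly our $s_u$.
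The excluded places $y=0,-1,\infty$ correspond to $t=-1,\infty,0$.
An irreducible modulus $g$ of degree at least three therefore defines an admissible prime ideal.

\end{widetext}

\end{document}
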